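\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\Abs}[1]{\lVert #1 \rVert}
\newcommand{\imi}{\mathbf{i}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Mod}{Mod}
\DeclareMathOperator{\GL}{GL}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Peaks of limit shapes for skew Howe duality\\ and the one-ninth constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

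\begin{abstract}
We ask how complicated the limit shape of a dual Schur measure can be.
The parameters are sampled from two Riemann integrable, almost everywhere positive functions $f$ and $g$, and $M=\sup f\cdot\sup g$.
We prove that:
1) a limit shape whose slope passes $m$ times from $+1$ to $-1$ requires $1+M\geq\Lambda^{1-2m}/16$, where $\Lambda=1/9.28902\ldots$ is Halphen's ``one-ninth'' constant, and explicit step functions give such a shape with $M=\Lambda^{1-2m}$;
2) for smooth $f,g$ and slopes $\pm\sigma$, the same exponential rate is optimal in the limit $\sigma\to1$; and
3) for a fixed aspect ratio, every profile in the rectangle is within $O(1/\log M)$ of such a limit shape, and this order is optimal in the worst case.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\paragraph{Motivation.}
Betea, Nazarov and Scrimshaw~\cite{BNS} extended the Vershik--Kerov--Logan--Shepp curve to a family of limit shapes indexed by two functions $f$ and $g$.
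The classical curve is convex, but the new shapes can also bend the other way.
They work with smooth functions and note that step functions should be allowed too.
Their later paper with Nikitin~\cite{BNNS} treats piecewise $C^1$ functions and shows that straight (frozen) segments can then appear in the middle of the shape.

We determine how far this family reaches.
With no bound on the parameters, its members come arbitrarily close to every shape that fits in the rectangle.
With a bound, the shape can bend back and forth only a limited number of times.
We find the exact price: asymptotically, each additional step of a staircase multiplies the required size of the parameters by $\Lambda^{-2}=86.28\ldots$, where $\Lambda$ is the constant that governs rational approximation of $e^{-x}$ on $[0,\infty)$.

\paragraph{Combinatorial description.}
The $\GL_n\times\GL_k$ character of $\bigwedge(\CC^n\otimes\CC^k)$ gives the probability measure
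\[
\mu_{n,k}(\lambda\,|\,X,Y)=\frac{s_\lambda(x_1,\dots,x_n)\,s_{\lambda'}(y_1,\dots,y_k)}{\prod_{i,j}(1+x_iy_j)}
\]
on partitions in an $n\times k$ rectangle.
As in~\cite{BNS}, let $x_i=f(i/n)$, $y_j=g(j/k)$ and $k/n\to c\in(0,\infty)$.
Call $f,g\colon[0,1]\to[0,\infty)$ \emph{admissible} if they are Riemann integrable (hence bounded) and positive almost everywhere.
Put
\[
F=\sup f,\qquad G=\sup g,\qquad M=FG.
\]
We call $M$ the \emph{size} of the pair.
Like the measure, it is unchanged by $(f,g)\mapsto(\beta f,g/\beta)$.

A \emph{profile} is a $1$-Lipschitz function $\omega$ on $[-1,c]$ with $\omega(-1)=1$ and $\omega(c)=c$.
The boundary of $\lambda$, drawn in Russian notation and rescaled by $1/n$, converges to a profile $\Omega=\Omega_{f,g}$ which is $C^1$ on $(-1,c)$; see Section~\ref{sec:shape}.
A \emph{facet} is an interval of positive length on which $\Omega'\equiv1$ or $\Omega'\equiv-1$.
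For $0<\sigma\leq1$, we say that $\Omega$ has \emph{$m$ peaks of slope $\sigma$} if there are points
\[
-1<u_1<v_1<\dots<u_m<v_m<c\qquad\text{with}\qquad \Omega'(u_i)\geq\sigma,\quad\Omega'(v_i)\leq-\sigma .
\]
For example, a staircase with $m$ steps and rounded corners has $m$ peaks of slope $1$.

\paragraph{Main results.}
Halphen's constant $\Lambda=0.1076539\ldots$ is the root in $(0,1)$ of
\begin{equation}\label{eq:halphen}
\sum_{\ell\geq1}\frac{\ell q^\ell}{1-(-q)^\ell}=\frac18 .
\end{equation}
The root is unique because every term increases with $q$.
See~\cite{GR} and~\cite[\S4.5]{Finch} for its role in approximation theory.
We write $d=\log(1/\Lambda)=2.2288\ldots$.

\begin{thm}\label{thm:steps}
Let $c>0$ and $m\geq1$.
\begin{enumerate}
\item[(a)] If $f,g$ are admissible and $\Omega_{f,g}$ has $m$ peaks of slope $1$, then
\[
1+M\geq\tfrac1{16}\,\Lambda^{1-2m}.
\]
\item[(b)] There are positive step functions $f,g$ with $M=\Lambda^{1-2m}$ such that $\Omega_{f,g}$ has $2m$ facets whose slopes, from left to right, are $1,-1,\dots,1,-1$.
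For $c=1$ one can take
\begin{equation}\label{eq:example}
f(s)=g(s)=\Lambda^{2\lfloor ws\rfloor-m+1/2},\qquad w=m+\frac1{1+\Lambda}.
\end{equation}
\end{enumerate}
\end{thm}

Since $\log32<2d$, the largest number of peaks of slope $1$ among pairs of size at most $M$, for $M\geq1$, is therefore either $\lfloor\frac12+\frac{\log M}{2d}\rfloor$ or the next integer.
This holds for every aspect ratio.

Smooth functions give at most one peak of slope exactly $1$ (Remark~\ref{rem:smooth}).
The constant $\Lambda$ still governs their peaks of slope close to $1$.

\begin{thm}\label{thm:smooth}
Let $c>0$, $0<\sigma<1$ and $m\geq2$.
\begin{enumerate}
\item[(a)] If $f,g$ are admissible and $\Omega_{f,g}$ has $m$ peaks of slope $\sigma$, then
$M\geq4\sin^2(\pi\sigma/2)\,\Lambda^{-\sigma(2m-5)}$.
\item[(b)] There are polynomials $f,g$, positive on $[0,1]$, with $M\leq\Lambda^{1-2m}$ such that $\Omega_{f,g}$ has $m$ peaks of slope $\sigma$.
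\end{enumerate}
\end{thm}

The two exponential rates agree as $\sigma\to1$.
We do not claim that either is optimal for a fixed $\sigma<1$.
Part (a) also gives the lower bound in our last result.

\begin{thm}\label{thm:approx}
For $c>0$ and $M>1$ let $\mathcal E(M)=\sup_\omega\inf_{f,g}\Abs{\Omega_{f,g}-\omega}_\infty$, where $\omega$ runs over all profiles and $(f,g)$ over admissible pairs of size at most $M$.
Then
\[
\frac{\min(1,c)}{2\log M+14}\leq\mathcal E(M)\leq\frac{7(1+c)}{\log M}.
\]
The same bounds hold if $f,g$ are required to be polynomials that are positive on $[0,1]$.
\end{thm}

The closest earlier results are the piecewise constant examples with several support intervals in~\cite[\S5.2]{BNNS}.
Disconnected liquid regions for a related dimer model with unequal weights were found by Li~\cite{Li}.
Geometric specializations with a fixed ratio, whose range grows with $n$, are studied in~\cite[\S6.2]{BNNS} and~\cite{Nikitin}.
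We know of no earlier bound that relates the number of facets or oscillations of these shapes to the size of the parameters.

The lower bounds use the length--area method of Gr\"otzsch~\cite{Ahlfors}.
The main observation is that each passage of the slope from one extreme to the other forces a conformal copy of one fixed quadrilateral into the plane of the saddle point, and that these copies are disjoint.
The modulus of the quadrilateral is $d/\pi$.

\paragraph{Connections to last passage percolation.}
Under dual RSK, $\lambda$ is the shape of a $0$--$1$ matrix whose independent entries equal $1$ with probabilities $x_iy_j/(1+x_iy_j)$.
This is the Bernoulli percolation environment of~\cite{BNS}.
The supremum of the local densities $f(s)g(s')/(1+f(s)g(s'))$ is $p=M/(1+M)$.
By Theorem~\ref{thm:steps}(a), a staircase with $m$ steps requires $1-p\leq16\Lambda^{2m-1}$.
Thus two steps need $p>0.98$, and three steps need $p>0.9997$.

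%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Critical points and the limit shape}
\label{sec:shape}

We first put the limit shape formula of~\cite{BNS,BNNS} in a form that treats facets and curved parts together.
We parametrize the critical point by its modulus, a device familiar from free probability~\cite{Biane,HZ}.
Proofs are included because we need the formula without assumptions on the number of double critical points.

Let $\nu$ be the image of Lebesgue measure on $[0,1]$ under $1/f$, plus $c$ times its image under $-g$.
It has mass $1$ on $[1/F,\infty)$ and mass $c$ on $[-G,0)$.
On the upper half-plane $\HH$ define
\begin{gather*}
T(z)=\int_0^1\frac{f(s)z}{1-f(s)z}\,\dd s+c\int_0^1\frac{g(s)}{z+g(s)}\,\dd s
=-1+\int\frac{a\,\nu(\dd a)}{a-z}=c-\int\frac{z\,\nu(\dd a)}{z-a},\\
V(z)=\frac{\Im T(z)}{\Im z}=\int\frac{a\,\nu(\dd a)}{\abs{a-z}^2}.
\end{gather*}
The critical point equation of~\cite{BNS} is $T(z)=t$.
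The last integral also defines $V$ for real $z\neq0$, with the value $+\infty$ allowed for $z>0$ and $-\infty$ for $z<0$.

For either sign of $a$, the quantity $a/\abs{a-re^{\imi\theta}}^2$ is strictly decreasing in $\theta\in[0,\pi]$.
So for each $r>0$ there is a unique $\theta(r)\in[0,\pi]$ such that $V(re^{\imi\theta})$ is positive for $0\leq\theta<\theta(r)$ and negative for $\theta(r)<\theta\leq\pi$.
By continuity in $\theta$ (monotone convergence at the endpoints), for $0\leq\alpha<\pi$ we have
\begin{equation}\label{eq:threshold}
\theta(r)\leq\alpha\iff V(re^{\imi\alpha})\leq0,\qquad
\theta(r)\geq\pi-\alpha\iff V(re^{\imi(\pi-\alpha)})\geq0 .
\end{equation}
Put $z(r)=re^{\imi\theta(r)}$ and $t(r)=T(z(r))$, and let $\Gamma$ be the curve traced by $z(r)$.

\begin{lem}\label{lem:curve}
Let $f,g$ be admissible.
\begin{enumerate}
\item[(i)] The integral defining $t(r)$ converges absolutely and is real. With $h=\log(\abs a/r)$,
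\begin{equation}\label{eq:local}
\bigl(c-t(r)-\nu\{\abs a<r\}\bigr)^2\leq\int\frac{\dd\nu}{\cosh h}\cdot\int e^{-\abs h}\,\dd\nu .
\end{equation}
\item[(ii)] If admissible pairs $(f_\ell,g_\ell)$ converge to $(f,g)$ almost everywhere and $r_\ell\to r\in(0,\infty)$, then $\theta_\ell(r_\ell)\to\theta(r)$ and $t_\ell(r_\ell)\to t(r)$.
In particular, $\theta$ and $t$ are continuous.
\item[(iii)] The map $t$ is a decreasing homeomorphism from $(0,\infty)$ onto $(-1,c)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $z=z(r)$.
If $\theta(r)\leq\pi/2$, then $V(z)\leq0$.
So $\{a<0\}$ contributes at least half of $\int\abs a\,\abs{a-z}^{-2}\dd\nu$, and on this set $\abs{a-z}^2\geq a^2+r^2$.
If $\theta(r)\geq\pi/2$, the same holds for $\{a>0\}$.
In both cases
\begin{equation}\label{eq:L2}
\int\frac{\abs a r}{\abs{a-z}^2}\,\dd\nu\leq\int\frac{2\abs ar}{a^2+r^2}\,\dd\nu=\int\frac{\dd\nu}{\cosh h}.
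\end{equation}
We also have
\begin{equation}\label{eq:pointwise}
\Bigl\lvert\frac z{z-a}-\mathbf 1_{\abs a<r}\Bigr\rvert^2=e^{-\abs h}\frac{\abs ar}{\abs{a-z}^2}.
\end{equation}
The Cauchy--Schwarz inequality gives absolute convergence and~\eqref{eq:local}.
The value $t(r)$ is real because either $z$ is real or $V(z)=0$.

(ii) For $0<\theta<\pi$, bounded convergence gives $V_\ell(r_\ell e^{\imi\theta})\to V(re^{\imi\theta})$.
Strict monotonicity in $\theta$ then gives $\theta_\ell(r_\ell)\to\theta(r)$.
By~\eqref{eq:L2}, $\nu$ has no atom at $z(r)$, so the integrands of $t_\ell(r_\ell)$, as functions of $s$, converge almost everywhere.
They are bounded in $L^2[0,1]$ by~\eqref{eq:L2} and~\eqref{eq:pointwise}, so they converge in $L^1$.

(iii) Let $r_1<r_2$, $z_i=z(r_i)$, $\xi_i=\Re z_i$ and $P_i=\abs{a-z_i}^2=a^2-2\xi_ia+r_i^2$.
Clearing denominators verifies the identity
\[
\abs{z_1-z_2}^2\abs{z_1-\bar z_2}^2\frac{a^2}{P_1P_2}
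=(r_2^2-r_1^2)\Bigl(\frac{a(a-\xi_1)}{P_1}-\frac{a(a-\xi_2)}{P_2}\Bigr)+b_1\frac a{P_1}+b_2\frac a{P_2},
\]
where $b_1=(r_1^2+r_2^2)\xi_1-2r_1^2\xi_2$ and $b_2=(r_1^2+r_2^2)\xi_2-2r_2^2\xi_1$.
Integrating against $\nu$ gives
\[
0<(r_2^2-r_1^2)\bigl(t(r_1)-t(r_2)\bigr)+b_1V(z_1)+b_2V(z_2).
\]
If $z_i\in\HH$, then $V(z_i)=0$.
If $z_i$ is real, then $b_i=z_i\abs{z_1-z_2}^2$ and $z_iV(z_i)\leq0$.
Hence $t(r_1)>t(r_2)$.
The limits at $0$ and $\infty$ follow from~\eqref{eq:local} and dominated convergence.
\end{proof}

We can now define the particle density and the shape by
\begin{equation}\label{eq:shape}
\rho(t(r))=\frac{\theta(r)}\pi,\qquad\Omega(u)=1+\int_{-1}^u\bigl(1-2\rho(t)\bigr)\,\dd t .
\end{equation}
In the setting of Lemma~\ref{lem:curve}(ii), the inverse functions $t_\ell^{-1}$ converge pointwise to $t^{-1}$.
Therefore
\begin{equation}\label{eq:stable}
\Omega_\ell'\to\Omega'\ \text{ pointwise on }(-1,c),\qquad\Omega_\ell\to\Omega\ \text{ uniformly}.
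\end{equation}

\begin{lem}\label{lem:identities}
For admissible $f,g$, real $\tau$ and $r>0$,
\begin{align}
I(\tau):=\oint e^{\tau(1+T(z))}\frac{\dd z}{2\pi\imi z}&=1+\tau\int_{-1}^ce^{\tau(1+t)}\rho(t)\,\dd t,\label{eq:laplace}\\
\pi\int_{t(r)}^c\rho(t)\,\dd t&=\bigl(c-t(r)\bigr)\theta(r)-\int\arg\Bigl(1-\frac{z(r)}a\Bigr)\dd\nu.\label{eq:height}
\end{align}
The contour surrounds $[-G,0]$ and avoids $[1/F,\infty)$.
The argument is taken in $[-\pi,0]$ for $a>0$ and in $[0,\pi]$ for $a<0$.
\end{lem}

\begin{proof}
Approximate $f,g$ almost everywhere by their upper Darboux step functions.
By Lemma~\ref{lem:curve}(ii), \eqref{eq:stable} and bounded convergence, it suffices to treat positive step functions.
Then $T$ is rational, $T(0)=c$ and $T(\infty)=-1$.
The curve $\Gamma$ is semialgebraic, hence piecewise smooth, and it avoids the poles.

By symmetry, $\pi I(\tau)$ is the imaginary part of $\int e^{\tau(1+T)}\dd z/z$ over the upper half of the contour.
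Deform this half to run along the real axis to $\epsilon$, along a circle to $z(\epsilon)$, along $\Gamma$ to $z(1/\epsilon)$, along a circle to $-1/\epsilon$, and then along the real axis.
The real segments contribute nothing to the imaginary part, so
\[
\pi I(\tau)=e^{\tau(1+c)}\theta(\epsilon)+\int_\epsilon^{1/\epsilon}e^{\tau(1+t(r))}\,\dd\theta(r)+\pi-\theta(1/\epsilon)+o(1)
\]
as $\epsilon\to0$.
Integration by parts gives~\eqref{eq:laplace}.

Next, $-z\partial_z\int\log(1-z/a)\,\dd\nu=T(z)-c$ is real on $\Gamma$.
So the differential of the right side of~\eqref{eq:height} is $\dd((c-t)\theta)+(t-c)\,\dd\theta=-\theta\,\dd t$.
This is also the differential of the left side, and both sides tend to $0$ as $r\to0$.
\end{proof}

\begin{prop}[Limit shape, cf.~\cite{BNS,BNNS}]\label{prop:lln}
For admissible $f,g$, the rescaled boundary of $\lambda$ converges to the function $\Omega$ of~\eqref{eq:shape}, uniformly in probability.
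\end{prop}

\begin{proof}
We use the difference operator method of~\cite{BC}.
Let $q=e^{\tau/n}$, let $\Delta$ be the Vandermonde determinant in $X$, and let $S_j$ multiply $x_j$ by $q$.
The operator $\mathcal D=1+(q-1)\Delta^{-1}(\sum_jS_j)\Delta$ has eigenvalue $N_\lambda=1+(q-1)\sum_{i\leq n}q^{\lambda_i+n-i}$ on $s_\lambda$.
Computing residues gives
\[
\mathcal D\prod_i\phi(x_i)=\oint\frac{\phi(qu)}{\phi(u)}\prod_i\Bigl(\phi(x_i)\frac{qu-x_i}{u-x_i}\Bigr)\frac{\dd u}{2\pi\imi u}
\]
for a contour around $[0,F]$, provided $\phi$ is analytic and nonzero on and inside the contour and its dilate by $q$.

Apply this to the dual Cauchy identity, with $\phi(x)=\prod_j(1+xy_j)$, and divide by $\prod_i\phi(x_i)$.
The factor multiplying $\dd u/(2\pi\imi u)$ tends to $e^{\tau(1+T(1/u))}$ uniformly on the contour, so $\EE N_\lambda\to I(\tau)$.
A second application, with variable $v$ on a smaller contour, writes $\EE N_\lambda^2$ as a double integral of two such factors times
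\[
\frac{q(u-v)^2}{(u-qv)(qu-v)}\longrightarrow1 .
\]
Hence $N_\lambda\to I(\tau)$ in probability for every $\tau$.
By~\eqref{eq:laplace}, the measures $n^{-1}\sum_{i\leq n}\delta_{(\lambda_i-i)/n}$, whose supports are uniformly bounded, converge weakly in probability to $\rho(t)\,\dd t$.
Their distribution functions then converge uniformly, which is the claim.
\end{proof}

\begin{rem}\label{rem:smooth}
Suppose that $f,g$ are admissible and H\"older continuous with exponent $1/2$.
Then $V(r)=+\infty$ whenever $1/r$ is a value of $f$.
Moreover, $V(r)$ increases for $r<1/F$, and $r^2V(r)$ decreases for $r>1/\min f$.
So $\{\theta=0\}$ consists of at most an initial and a terminal interval of $(0,\infty)$, and the same holds for $\{\theta=\pi\}$.
Thus facets occur only at the two ends of the shape, and there is at most one peak of slope $1$.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
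\section{Lower bounds for the size}
\label{sec:lower}

The \emph{modulus} $\Mod\mcP$ of a family of paths is the infimum of $\iint\varrho^2$ over Borel functions $\varrho\geq0$ with $\int_\gamma\varrho\,\abs{\dd z}\geq1$ for all $\gamma\in\mcP$.
It follows from the definition that if $\mcP$ contains families $\mcP_j$ lying in disjoint open sets, then $\Mod\mcP\geq\sum_j\Mod\mcP_j$.

For $0<q<1$ consider the elliptic function
\[
W_q(\zeta)=\sum_{j\in\ZZ}\frac{(-q)^je^\zeta}{(1+(-q)^je^\zeta)^2}.
\]
It has periods $2\pi\imi$ and $\log(1/q)+\pi\imi$, and its only pole modulo these periods is a double pole at $\pi\imi$.
Pairing $j$ with $-j$ and expanding in power series gives
\begin{equation}\label{eq:W0}
W_q(0)=\frac14-2\sum_{\ell\geq1}\frac{\ell q^\ell}{1-(-q)^\ell},\qquad\text{so}\qquad W_q(0)=0\iff q=\Lambda .
\end{equation}
This description of $\Lambda$ through a rhombic lattice is known; see~\cite[Remark~2]{BE}.

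Our quadrilateral consists of two opposite quadrants joined along a unit segment:
\[
Z=\{\Re w>0,\ \Im w>0\}\cup(0,1)\cup\{\Re w<1,\ \Im w<0\}.
\]

\begin{lem}\label{lem:Z}
There is a conformal map $\Phi$ from $\{\xi+\imi\eta:0<\xi<d,\ 0<\eta<\pi\}$ onto $Z$ with the following property.
For each $\xi\in(0,d)$, the path $\eta\mapsto\Phi(\xi+\imi\eta)$, $0\leq\eta\leq\pi$, runs from $(-\infty,0)$ to $(1,\infty)$ and meets the real axis exactly once in between.
\end{lem}

\begin{proof}
The polygon $Z$ has angles $3\pi/2$ at $0$ and $1$, and it has two vertices of angle $\pi/2$ at infinity.
For some $\delta>0$ there is a conformal map $\Phi$ from $(0,\delta)\times(0,\pi)$ onto $Z$ which sends the bottom, right, top and left sides to $(-\infty,0)$, $1-\imi(0,\infty)$, $(1,\infty)$ and $\imi(0,\infty)$ respectively.
We show that $\delta=d$.

Schwarz reflection extends $\Phi$ to an odd meromorphic function on $\CC$ with period $2\pi\imi$.
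Comparing angles, it has a triple zero at $0$, and its poles are simple and lie at $\delta$, $\pi\imi$ and their reflections.
The symmetry $w\mapsto1-w$ of $Z$ gives $\Phi(\delta+\pi\imi-\zeta)=1-\Phi(\zeta)$, and hence $\Phi(\zeta+\delta+\pi\imi)=\Phi(\zeta)+1$.
So $\Phi'$ has the same periods and poles as $W_q$ with $q=e^{-\delta}$.
Therefore $\Phi'=AW_q+B$ for constants $A\neq0$ and $B$.

Both $\Phi'$ and each term of $W_q$ integrate to zero from $\delta/2$ to $\delta/2+2\pi\imi$, so $B=0$.
Now $\Phi'(0)=0$ and~\eqref{eq:W0} give $q=\Lambda$, that is, $\delta=d$.

The constant $A$ is real, since $\Phi'$ and $W_q$ are real on the real axis.
Integrating $W_q$ term by term gives
\[
\Im\Phi(\xi+\imi\eta)=A\sin\eta\sum_{j\in\ZZ}\frac{v_j}{1+2v_j\cos\eta+v_j^2},\qquad v_j=(-q)^je^\xi .
\]
Every term of the sum is strictly increasing in $\eta$, so there is at most one zero in $(0,\pi)$.
There is one because the path passes from the lower quadrant to the upper one.
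\end{proof}

Suppose now that $\Omega_{f,g}$ has $m$ peaks of slope $\sigma\in(0,1]$, and put $\alpha=\pi(1-\sigma)/2$.
Since $t(r)$ is decreasing, \eqref{eq:shape} gives radii $r_1<\dots<r_{2m}$ with
\begin{equation}\label{eq:alternate}
\theta(r_j)\geq\pi-\alpha\quad(j\text{ odd}),\qquad\theta(r_j)\leq\alpha\quad(j\text{ even}).
\end{equation}
By~\eqref{eq:threshold}, these are sign conditions on $2m$ integrals against $\nu$, and the conditions force the integrals to converge absolutely.
Richter's theorem~\cite{Richter} states that finitely many integrable functions on a measure space have the same integrals against some finitely supported positive measure on that space.
Apply it to $\nu$ on $[1/F,\infty)$ and on $[-G,0)$ separately.
Include the constant function, and remove the null set where an integrand is infinite.
This preserves~\eqref{eq:alternate} and does not increase $F$ or $G$.
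So in proving lower bounds for $M$ \emph{we may assume that $f,g$ are positive step functions}, and hence that $T$ is rational.

\begin{lem}\label{lem:key}
Let $f,g$ be positive step functions satisfying~\eqref{eq:alternate} with $0\leq\alpha<\pi/2$, and set $r_0=0$, $r_{2m+1}=\infty$.
There are pairwise disjoint open sets
\[
U_j\subseteq\{z\in\HH:r_{j-1}<\abs z<r_{j+2}\},\qquad1\leq j\leq2m-1,
\]
and families $\mcP_j$ of paths in $U_j$ joining the rays $\arg z=\alpha$ and $\arg z=\pi-\alpha$, such that $\Mod\mcP_j\geq d/\pi$.
If $\alpha=0$, all these paths join $[1/F,\infty)$ to $[-G,0)$.
\end{lem}

\begin{proof}
\emph{Step 1: the regions on either side of $\Gamma$.}
For $1\leq j\leq2m$ let
\[
D_j=\begin{cases}
\{re^{\imi\theta}:r_{j-1}<r<r_{j+1},\ \alpha<\theta<\theta(r)\},&j\text{ odd},\\
\{re^{\imi\theta}:r_{j-1}<r<r_{j+1},\ \theta(r)<\theta<\pi-\alpha\},&j\text{ even}.
\end{cases}
\]
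These open sets are disjoint from each other and from $\Gamma$, and $(-1)^{j-1}\Im T>0$ on $D_j$.
Let $R_j$ be the open ray $\arg z=\alpha$ for odd $j$, and the open ray $\arg z=\pi-\alpha$ for even $j$.

For $1\leq j\leq2m-1$ choose $r_j\leq r_j'<r_j''\leq r_{j+1}$ such that $z(r_j')\in R_j$, $z(r_j'')\in R_{j+1}$, and $\alpha<\theta(r)<\pi-\alpha$ for $r_j'<r<r_j''$.
Let $\Gamma_j$ be the corresponding open arc of $\Gamma$.
The function $T$ maps it homeomorphically onto $(t_j'',t_j')$, where $t_j'=t(r_j')$ and $t_j''=t(r_j'')$.
Put
\[
B_j=D_j\cap\{\abs z<r_j''\},\qquad C_j=D_{j+1}\cap\{\abs z>r_j'\}.
\]
The set $B_j\cup\Gamma_j\cup C_j$ is open.
By~\eqref{eq:alternate} and the choice of $r_j''$, a boundary point of $B_j$ outside $R_j$ either is $0$ or lies on $\Gamma\cap\{\abs z\leq r_j''\}$.
Likewise, a boundary point of $C_j$ outside $R_{j+1}$ either is $\infty$ or lies on $\Gamma\cap\{\abs z\geq r_j'\}$.
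Therefore
\begin{equation}\label{eq:boundary}
T(\partial B_j\setminus R_j)\subseteq[t_j'',c],\qquad T(\partial C_j\setminus R_{j+1})\subseteq[-1,t_j'].
\end{equation}

\emph{Step 2: lifting the quadrilateral.}
Consider the quadrants
\[
Q_j^-=\{\Re w<t_j',\ (-1)^{j-1}\Im w>0\},\qquad Q_j^+=\{\Re w>t_j'',\ (-1)^{j-1}\Im w<0\}.
\]
The domain $Q_j^-\cup(t_j'',t_j')\cup Q_j^+$ is the image of $Z$ under a similarity $A_j$, which may reverse orientation.
By Lemma~\ref{lem:Z}, it is swept out by the disjoint paths $\gamma_\xi(\eta)=A_j(\Phi(\xi+\imi\eta))$, $0<\xi<d$.
Each $\gamma_\xi$ meets $(t_j'',t_j')$ once.
From there, one half runs through $Q_j^-$ to a point of $(-\infty,t_j'')$, and the other runs through $Q_j^+$ to a point of $(t_j',\infty)$.

Discard the finitely many $\xi$ for which $\gamma_\xi$ contains a critical value of $T$.
Away from its critical values $T$ is a covering map, so each remaining $\gamma_\xi$ has a unique lift passing through $\Gamma_j$.
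The lift of the half in $Q_j^-$ starts into $B_j$, by the sign of $\Im T$.
It must reach $\partial B_j$, because $T$ is real at its end and nonreal on $B_j$.
When it first does so, the value of $T$ is either nonreal or less than $t_j''$.
By~\eqref{eq:boundary}, the lift is then on $R_j$.
In the same way, the other half starts into $C_j$ and first reaches $\partial C_j$ on $R_{j+1}$.

Stop both halves at these points.
Let $\mcP_j$ be the resulting family of paths, and let $U_j$ be their union without the endpoints.

\emph{Step 3: modulus and disjointness.}
Between consecutive discarded values of $\xi$, the map $A_j\circ\Phi$ has a conformal or anticonformal lift $\psi$, since a rectangle is simply connected.
The points where the $\gamma_\xi$ cross $(t_j'',t_j')$ depend continuously on $\xi$, so one such lift produces all the lifted paths in this range of $\xi$.
Thus $U_j=\psi(O)$, where $O$ is an open subset of $(0,d)\times(0,\pi)$, and the paths are the images of the vertical sections of $O$.
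The map $\psi$ is injective, because $T\circ\psi=A_j\circ\Phi$ is.

Suppose that $\varrho$ gives every path of $\mcP_j$ length at least $1$.
By Cauchy--Schwarz, $1\leq\pi\int\varrho(\psi)^2\abs{\partial_\eta\psi}^2\dd\eta$ on each section.
Integrating over $\xi$ gives $d\leq\pi\iint_{U_j}\varrho^2$, so $\Mod\mcP_j\geq d/\pi$.

We have $U_j\subseteq D_j\cup\Gamma_j\cup D_{j+1}$.
So the only possible overlaps are between $U_{j-1}$ and $U_j$, inside $D_j$.
But $\Re T>t_{j-1}''\geq t_j'$ on $U_{j-1}\cap D_j$, while $\Re T<t_j'$ on $U_j\cap D_j$.
Hence the $U_j$ are disjoint.

\emph{Step 4: the endpoints when $\alpha=0$.}
Let $a_+\geq1/F$ be the least positive pole of $T$.
On $[0,a_+)$ we have $T'=V$ and $T''=2\int a(a-z)^{-3}\dd\nu>0$.
Let $r_*$ be the point where $T$ is least on this interval.
For $0<r<a_+$, we then have $\theta(r)=0$ exactly when $r\leq r_*$.
Since $\theta(r_1)=\pi$ and $\theta(r_2)=0$, it follows that $r_1>r_*$ and $r_2\geq a_+$.

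The positive endpoint $z_*$ of a path lies in the closure of some $D_i$ with $i$ odd.
If $i\geq3$, then $z_*\geq r_2\geq a_+$.
If $i=1$, the path belongs to $\mcP_1$, and Step~2 gives $T(z_*)<t_1''<t(r_1)<T(r_*)$.
So $z_*\geq a_+$ in this case too.

Let $a_-\geq-G$ be the most negative pole.
The function $u\mapsto T(-1/u)$ is strictly concave on $[0,1/\abs{a_-})$, with derivative $u^{-2}V(-1/u)$.
Arguing as above with its maximum, we get $r_{2m-1}\leq\abs{a_-}$ and $T<t(r_{2m})$ on $(-\infty,a_-)$.
The first inequality places endpoints in the closure of $D_i$, for even $i\leq2m-2$, in $[a_-,0)$.
The second does the same for $i=2m$, since there $T(z_*)>t_{2m-1}'>t(r_{2m})$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:steps}(a).}
Let $\mcP$ be the family of all paths in $\HH$ from $[1/F,\infty)$ to $[-G,0]$.
Lemma~\ref{lem:key} with $\alpha=0$ gives $\Mod\mcP\geq(2m-1)d/\pi$.

View $\HH$ as a quadrilateral.
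Then $\Mod\mcP$ is the extremal distance in $\HH$ between the other two sides, $[0,1/F]$ and $(-\infty,-G]$.
By reflection, this is twice their extremal distance in the plane.
The map $z\mapsto-Fz$ sends them to $[-1,0]$ and $[M,\infty)$, which bound Teichm\"uller's ring.
The extremal distance between these two sets is at most $\frac1{2\pi}\log(16(1+M))$; see~\cite[Ch.~4]{Ahlfors}.
Hence $(2m-1)d\leq\log(16(1+M))$. \qed

\paragraph{Proof of Theorem~\ref{thm:smooth}(a).}
We first show that
\begin{equation}\label{eq:ratio}
\log(r_{2m-1}/r_2)\geq\sigma(2m-5)d .
\end{equation}
This is trivial for $m=2$.
For $m\geq3$, the families $\mcP_3,\dots,\mcP_{2m-3}$ lie in $\{r_2<\abs z<r_{2m-1}\}$ and cross the sector $\alpha<\arg z<\pi-\alpha$, whose angle is $\pi\sigma$.
Take $\varrho=1/(\pi\sigma\abs z)$ on the intersection of these two sets and $\varrho=0$ elsewhere.
Every path has length at least $1$, so $(2m-5)d/\pi\leq\iint\varrho^2=\log(r_{2m-1}/r_2)/(\pi\sigma)$.
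This is~\eqref{eq:ratio}.

It remains to locate the radii.
Let $\kappa=\cos\alpha=\sin(\pi\sigma/2)$.
If $r<R$, $\theta(r)\geq\pi-\alpha$ and $\theta(R)\leq\alpha$, then~\eqref{eq:threshold} reads
\begin{align*}
J_1:=\int_{a>0}\frac{a\,\dd\nu}{a^2+2\kappa ar+r^2}&\geq\int_{a<0}\frac{\abs a\,\dd\nu}{a^2-2\kappa\abs ar+r^2}=:J_2,\\
J_3:=\int_{a>0}\frac{a\,\dd\nu}{a^2-2\kappa aR+R^2}&\leq\int_{a<0}\frac{\abs a\,\dd\nu}{a^2+2\kappa\abs aR+R^2}=:J_4 .
\end{align*}
Comparing integrands gives $r^2J_1\leq R^2J_3$ and $J_4\leq J_2$.
If $2\kappa r\geq G$, the denominator in $J_2$ is at most $r^2$, and we get the contradiction
\[
\int_{a<0}\abs a\,\dd\nu\leq r^2J_2\leq r^2J_1\leq R^2J_3\leq R^2J_4<\int_{a<0}\abs a\,\dd\nu .
\]
If $R\leq2\kappa/F$, the denominator in $J_3$ is at most $a^2$, and we get the contradiction
\[
\int_{a>0}\frac{\dd\nu}a\leq J_3\leq J_4\leq J_2\leq J_1<\int_{a>0}\frac{\dd\nu}a .
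\]
Applied to $(r_{2m-1},r_{2m})$ and to $(r_1,r_2)$, this gives $r_{2m-1}<G/(2\kappa)$ and $r_2>2\kappa/F$.
So $M>4\kappa^2r_{2m-1}/r_2$, and~\eqref{eq:ratio} finishes the proof. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Specializations with prescribed shapes}
\label{sec:construct}

The function $\Phi$ of Lemma~\ref{lem:Z} corresponds to a measure $\nu$ with equal atoms along a doubly infinite geometric progression of ratio $-\Lambda$.
We truncate this progression and choose the two end weights so that the error has a favorable sign.

\paragraph{Proof of Theorem~\ref{thm:steps}(b).}
Let $Q=-\Lambda$ and
\[
\nu_0=\sum_{j=0}^{2m+1}w_j\delta_{a_j},\qquad a_j=-Q^{-j},\qquad
w_1=\dots=w_{2m}=1,\quad w_0=w_{2m+1}=\frac1{1+\Lambda}.
\]
Let $V_0$ be the function $V$ built from $\nu_0$, and put $K(v)=v/(1-v)^2$.
Note that $K(1/v)=K(v)$.
At the real points $z_i=Q^{-i}$, $1\leq i\leq2m$, we have
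\begin{equation}\label{eq:finite}
z_iV_0(z_i)=\sum_{j=0}^{2m+1}w_jK(-Q^{j-i}),\qquad\text{whereas}\qquad\sum_{\ell\in\ZZ}K(-Q^\ell)=-W_\Lambda(0)=0 .
\end{equation}
For real $v$ with $0<\abs v<1$ we have $K(v)-v=v^2(2-v)/(1-v)^2>0$.
Also $\sum_{\ell\geq p}Q^\ell=Q^p/(1+\Lambda)$.
Separating the linear part of $K$ therefore gives
\[
\sum_{\ell\geq p}K(-Q^\ell)>\frac{K(-Q^p)}{1+\Lambda}\qquad\text{for all }p\geq1 .
\]
Apply this to the tails $\ell\geq2m+1-i$ and $\ell\leq-i$ of the infinite sum in~\eqref{eq:finite}, using $K(1/v)=K(v)$ for the second.
We obtain
\begin{equation}\label{eq:strict}
z_iV_0(z_i)<0,\qquad1\leq i\leq2m .
\end{equation}

The measure $\nu_0$ has mass $w=m+1/(1+\Lambda)$ on each half-line.
If $c>1$, add an atom of mass $(c-1)w$ at $-\epsilon$.
If $c<1$, add an atom of mass $(1/c-1)w$ at $1/\epsilon$.
This changes each $V_0(z_i)$ by $O(\epsilon)$, so~\eqref{eq:strict} persists for small $\epsilon$.
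Dividing by the mass of the positive half-line, we get the measure $\nu$ of a pair of positive step functions.
For this pair $F=1/a_1=\Lambda$ and $G=\abs{a_{2m}}=\Lambda^{-2m}$, so $M=\Lambda^{1-2m}$.

The inequality $zV(z)<0$ holds on a real neighborhood of each $z_i$.
By~\eqref{eq:threshold}, near $r=\Lambda^{-i}$ we have $\theta\equiv\pi$ for odd $i$ and $\theta\equiv0$ for even $i$.
Since $t(r)$ is strictly decreasing, these neighborhoods give $2m$ facets in the stated order.
For $c=1$, multiplying $f$ by $\Lambda^{-m-1/2}$ and $g$ by $\Lambda^{m+1/2}$ gives~\eqref{eq:example}. \qed

\paragraph{Proof of Theorem~\ref{thm:smooth}(b).}
Replace the step functions just constructed by their Bernstein polynomials.
These are positive on $[0,1]$, have no larger suprema, and converge at all points of continuity.
Choose a point inside each of the $2m$ facets.
By~\eqref{eq:stable}, the slopes at these points tend to $1,-1,\dots,1,-1$.
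So polynomials of large degree give $m$ peaks of slope $\sigma$. \qed

\paragraph{Proof of Theorem~\ref{thm:approx}.}
For the lower bound let $b=\min(1,c)$ and $m=\lfloor d^{-1}\log M+\frac72\rfloor$.
Let $\omega$ be the staircase that equals $\abs u$ outside $[-b,b]$ and has slopes $1,-1,\dots,1,-1$ on $2m$ equal subintervals of $[-b,b]$.
Suppose that $\Abs{\Omega_{f,g}-\omega}_\infty\leq b/(4m)$.
By the mean value theorem, $\Omega_{f,g}$ has $m$ peaks of slope $1/2$.
By Theorem~\ref{thm:smooth}(a), the size of $(f,g)$ is then at least $2e^{(m-5/2)d}>M$.
Hence $\mathcal E(M)\geq b/(4m)$, and $4m\leq2\log M+14$ because $d>2$.

For the upper bound, fix a profile $\omega$.
Put $\rho_0=(1-\omega')/2$, so that $0\leq\rho_0\leq1$ and $\int_{-1}^c\rho_0=1$.
Let $L=\log M/(1+c)$.
Define $\nu$ as the image of $\rho_0(u)\,\dd u$ under $u\mapsto e^{-Lu}$, plus the image of $(1-\rho_0(u))\,\dd u$ under $u\mapsto-e^{-Lu}$.
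It comes from monotone positive functions $f\leq e^{Lc}$ and $g\leq e^L$, so the size is at most $M$.

Fix $r>0$ and write $z=z(r)$, $\theta=\theta(r)$, $t=t(r)$.
Let $t_0$ be the point of $[-1,c]$ nearest to $-L^{-1}\log r$.
Then $\nu\{\abs a<r\}=c-t_0$ and $\nu\{0<a<r\}=\int_{t_0}^c\rho_0$.
Under $\nu$, the variable $h=\log(\abs a/r)$ has density at most $1/L$.
So~\eqref{eq:local} gives
\[
\abs{t-t_0}\leq\sqrt{2\pi}/L .
\]
For $\abs a>r$ we have $\abs{\arg(1-z/a)}\leq\arcsin e^{-\abs h}$.
For $\abs a<r$, the factorization $1-z/a=(-z/a)(1-a/z)$ shows that $\arg(1-z/a)$ is within $\arcsin e^{-\abs h}$ of $\theta-\pi\mathbf 1_{a>0}$.
Since $\int_{-\infty}^\infty\arcsin e^{-\abs h}\,\dd h=\pi\log2$, formula~\eqref{eq:height} yields
\[
\Bigl\lvert\int_t^c\rho-\int_{t_0}^c\rho_0-\frac\theta\pi(t_0-t)\Bigr\rvert\leq\frac{\log2}L .
\]
Both $\theta/\pi$ and $\rho_0$ lie in $[0,1]$, so
\[
\abs{\Omega(t)-\omega(t)}=2\Bigl\lvert\int_t^c(\rho-\rho_0)\Bigr\rvert
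\leq2\abs{t-t_0}+\frac{2\log2}L\leq\frac{2\sqrt{2\pi}+2\log2}L<\frac{6.5}L .
\]
As $r$ varies, $t$ covers $(-1,c)$, which proves the upper bound.
By~\eqref{eq:stable}, replacing $f,g$ by their Bernstein polynomials of large degree keeps the error below $7/L$. \qed

\end{document}
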